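# How Many Neighbours Reveal a Singularity? Sharp Bounds for Local Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm HADES decides whether a data point is singular by inspecting its $k$ neighbours. We determine how large $k$ must be, for any local test, at a crossing of two $d$-dimensional manifolds of the kind covered by the guarantee of HADES. If $s$ is the sum of the squared sines of the principal angles, the answer is $\min(d,\ d/s^{2/3},\ d^2/s^2)$, up to factors independent of all dimensions. When $s\gg d^{3/4}$ and the singular set has codimension $o(d)$, reliable detection begins exactly at $k=8d^2/s^2$. The optimal order is attained at the same arithmetic cost as HADES. The kernel statistic of HADES does not attain it: at a crossing of hypersurfaces it needs order $d^{3/2}$ neighbours, where order $d$ is optimal.

## 1. Introduction

Data that violate the Manifold Hypothesis often do so on a small set, for instance where two smooth sheets cross. A natural way to find this set is to magnify the neighbourhood of each point and ask whether it looks like a flat disk. The algorithm HADES of Lim, Oberhauser and Nanda [15] does this with local PCA followed by a kernel goodness-of-fit test. It processes $k$ neighbours in $\mathbb R^D$ in time $O(k^2D)$, and it provably detects transverse crossings of two equidimensional manifolds.

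This running time is mild in the dimension only if $k$ is. The proof in [15] asks for at least $(408/\xi_0)^D$ neighbours, where $\xi_0<1$ depends on the manifolds. We ask how far that number can be reduced, by HADES or by any other local test.

**This Paper.** Let two $d$-dimensional sheets cross with principal angles $\theta_1,\dots,\theta_d$. Put $s=\sum_\ell\sin^2\theta_\ell$, and let $c$ be the codimension of the intersection within a sheet. As in HADES, a test must accept smooth points of every dimension. There are three results.

1. **Optimal size.** The number of neighbours that is necessary and sufficient has order
$$k_*=\min\Big(d,\ \frac d{s^{2/3}},\ \frac{d^2}{s^2}\Big)$$
(Theorem 3). If the nonzero angles are bounded below, as in [15], this has order $\min(d/c^{2/3},\,d^2/c^2)$. If the test is told $d$, the answer drops to $\min(d,d/s)$.
2. **Sharp threshold.** When $s\gg d^{3/4}$ and $c\ll d$, the error can tend to zero for $k\sim\lambda d^2/s^2$ with $\lambda>8$. It cannot when $\lambda<8$ (Theorem 4).
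3. **Comparison.** When $c\ll\sqrt d$, the kernel statistic of HADES gains power exactly at the order $d^{3/2}/c$ (Theorem 1).

The lower bounds in the first two items are the main contribution.

**Related Work.** Local singularity scores have also been built from persistent homology [19, 21] and from peel neighbourhoods [10]. Guarantees for clustering and reconstructing intersecting manifolds appear in [2, 1], with the dimension held fixed. We know of no earlier lower bound for local singularity tests that is sharp in the dimension and the angles.

The closest upper bound is due to Li and Gu [14]. They cluster points from two subspaces by a spectral method once $k\gg(d/s)^2\log k$, provided $s\gtrsim d^{3/4}\log^{1/4}k$. This anticipates the last term of $k_*$ up to logarithms. The closest lower bound is due to Eldan [8], who reduces a testing problem to Gram matrices and shows that $k\ll d$ Gaussian vectors cannot distinguish dimension $d$ from $d-1$. We use his reduction, and his result is the model for the first term of $k_*$.

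Our test combines known dimension estimates based on radii [13], angles [20] and cycles of inner products [6, 11]. The sharp threshold follows the pattern of spiked Wigner models [17]. The mechanism behind Theorem 1, that low moments dominate kernel statistics in high dimension, is known for two-sample tests [22].

The idea of changing a Gram matrix one term at a time comes from Brennan, Bresler and Huang [5]. Their background matrix is Gaussian, which approximates a Wishart matrix only for $k^3\ll d$. We need $k$ up to a constant multiple of $d$, and our sample carries hidden labels. We therefore use a Wishart background and estimate each change in a classical weighted Bergman space [9]. A different transform method for Wishart matrices appears in [7].

## 2. Algorithm

### 2.1. The local model

For a nonzero linear subspace $V\subseteq\mathbb R^D$, let $\mathfrak u_V$ be the uniform measure on its unit disk. Restrict the uniform measure on a union of two manifolds to a ball of radius $r$, rescale the ball to unit size, and let $r\to0$. At a smooth point the limit is some $\mathfrak u_V$. At a point of the intersection it is a *crossing*
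$$\mu=\tfrac12(\mathfrak u_{V_1}+\mathfrak u_{V_2}),\qquad \dim V_1=\dim V_2=d,\quad V_1\ne V_2 .$$
We write $d_0=\dim(V_1\cap V_2)$ and $c=d-d_0$, so that $0<s\le c$. A local test receives $k$ independent points $X_1,\dots,X_k$ from one of these measures. We return to positive radii in Section 5.2.

### 2.2. Agreement Test

Put $u_i=X_i/|X_i|$ and define
$$A_1=\frac1k\sum_i\log\frac1{|X_i|},\qquad A_2=\binom k2^{-1}\sum_{i<j}\langle u_i,u_j\rangle^2,$$
$$A_3=\binom k3^{-1}\sum_{i<j<l}\langle u_i,u_j\rangle\langle u_j,u_l\rangle\langle u_l,u_i\rangle .$$
On an $m$-dimensional disk their means are $1/m$, $1/m$ and $1/m^2$. On a crossing the three statistics suggest incompatible dimensions.

Given $L>0$ and a tolerance $\varepsilon\ge0$, the test answers *smooth* exactly when some integer $m\in[1,D]$ satisfies all of the following:

- (i) $|mA_1-1|\le Lk^{-1/2}$;
- (ii) $|mA_2-1|\le Lk^{-1}$;
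- (iii) $|m^2A_3-1|\le L(k^{-1}+m^{1/2}k^{-3/2})$;
- (iv) the matrix with rows $X_i$ has at most $m$ singular values larger than $\varepsilon$.

In the local model we take $\varepsilon=0$. If $d$ is known, only $m=d$ is tried.

### 2.3. Spectral Test

The sharp constant is attained by a second test. Let $H$ be the $k\times k$ matrix with zero diagonal and
$$H_{ij}=\langle u_i,u_j\rangle^2/A_2-1\qquad(i\ne j).$$
Given $d$ and a margin $\epsilon>0$, the test answers *singular* exactly when $A_2\le2/d$ and $\lambda_{\max}(H)\ge(2+\epsilon)\sqrt{2k}$.

## 3. Comparison with the Uniformity Test

**Time complexity.** If $\Gamma$ is the Gram matrix of the $u_i$, then $A_2$ and $A_3$ are multiples of $\operatorname{tr}(\Gamma-I)^2$ and $\operatorname{tr}(\Gamma-I)^3$. The Agreement Test therefore needs only the singular values of two $k\times D$ matrices. Its cost is $O(k^2D)$, as for the Uniformity Test of HADES.

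**Number of neighbours.** The guarantee of [15] is proved in the regime where PCA recovers the span $V=V_1+V_2$. This already requires $k\ge d+c$. We give the Uniformity Test this span for free.

Let $\kappa(x,y)=\sum_ja_j\langle x,y\rangle^j$ be a fixed kernel with $a_j\ge0$, $a_1a_2>0$ and $\sum_jja_j<\infty$. This includes the geometric coefficients used in [15]. Let $\Delta$ be its maximum mean discrepancy (MMD), and let $\hat\mu_k$ be the empirical measure of the sample. At level $\alpha\in(0,1)$, the test answers *singular* when $\Delta(\hat\mu_k,\mathfrak u_V)$ exceeds its $(1-\alpha)$-quantile under $\mathfrak u_V$.

**Theorem 1.** *Let $d,k\to\infty$ along crossings with $c=o(\sqrt d)$. The probability that the Uniformity Test detects the crossing tends to $\alpha$ if $kc/d^{3/2}\to0$. It tends to $1$ if $kc/d^{3/2}\to\infty$.*

The proof is in Appendix B. The linear term of the kernel supplies most of the noise, while the signal lies in the higher terms.

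## 4. Theoretical Guarantee and Lower Bound

**Definition 2.** The *risk* of a possibly randomised test at a crossing $\mu$ is
$$\sup_V\ \Pr\nolimits_{\mathfrak u_V}(\text{singular})+\sup_{U\in O(D)}\Pr\nolimits_{U\mu}(\text{smooth}),$$
where $V$ ranges over all nonzero subspaces. For the risk *with known dimension*, $V$ ranges over subspaces of dimension $d$.

**Setup.** The ambient dimension $D\ge d+c$ is arbitrary. In the lower bounds, a test may depend on $D$, $d$ and all the principal angles.

**Theorem 3 (Optimal neighbourhood size).** *Let $\alpha,\gamma\in(0,1)$.*

1. *There are $L,K$ depending only on $\alpha$ such that the Agreement Test has risk at most $\alpha$ at every crossing with $k\ge Kk_*$.*
2. *Suppose that all nonzero principal angles are at least $\gamma$, or that $d_0\ge\gamma d$. There is $K'$ depending only on $\alpha,\gamma$ such that every test has risk at least $1-\alpha$ when $k\le k_*/K'$.*
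3. *With known dimension, both statements hold with $\min(d,d/s)$ in place of $k_*$.*

The first alternative in part 2 is the hypothesis of [15]. The second allows arbitrarily small angles.

**Theorem 4 (Sharp threshold).** *Let $d\to\infty$ with $s/d^{3/4}\to\infty$, $c/d\to0$ and $ks^2/d^2\to\lambda\in(0,\infty)$.*

1. *If $\lambda>8$, the risk of the Spectral Test tends to zero for every sufficiently small margin.*
2. *If $\lambda<8$, the risk of every sequence of tests has a positive lower limit.*

The upper bounds are proved in Appendix A. The lower bounds are proved in Appendix C, by comparing the crossing with a disk of dimension $\lfloor d^2/(d-s/2)\rfloor$. That proof has three ingredients.

1. The total variation distance between two laws of Gram matrices is controlled by a Bergman norm of their Laplace transforms (Lemma 9).
2. In the presence of a large Wishart summand, a change of size $\beta$ that preserves two moments costs $O(\beta(k/d)^{3/2})$ (Lemma 11). Changes of total size $s$ turn the crossing into a mixture of two nearly isotropic Gaussians. This gives the exponent $2/3$.
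3. The hidden labels of that mixture are removed by a second moment bound with the exact constant (Lemma 12).

## 5. Examples

### 5.1. The benchmarks of HADES

Two families of crossings are used in the experiments of [15].

- For two unit $d$-spheres with centres at distance one, $c=1$ and $s=3/4$. The optimal number of neighbours has order $d$, while the Uniformity Test needs order $d^{3/2}$.
- For two disks meeting orthogonally in half their dimensions, $s=d/2$. A bounded number of neighbours suffices in every dimension.

Between these lies an orthogonal crossing of codimension about $\sqrt d$. It needs order $d^{2/3}$ neighbours, or order $d^{1/2}$ if the dimension is known.

### 5.2. Curved manifolds

**Proposition 5.**

1. *Let $M=M_1\cup M_2$ be a union of smooth closed $d$-manifolds whose tangent spaces differ at every common point. Fix $x\in M$ and $k\ge3$, with $k\ge Kk_*$ if $x\in M_1\cap M_2$. Run the Agreement Test with tolerance $\sqrt r$ on $k$ independent uniform points of $M\cap\mathcal B(x,r)$, centred and rescaled. As $r\to0$, the upper limit of its error probability is at most $\alpha/2$.*
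2. *Every crossing occurs exactly, for all small $r$, in a union of two smooth closed manifolds in $\mathbb R^{d+c+2}$ whose principal angles are constant along their intersection.*

Flat disks also occur exactly in closed manifolds. The lower bounds therefore apply within the setting of [15].

*Proof.* (1) The rescaled sample converges in law to the local model. At a smooth point it lies within $O(r)$ of the tangent space, so (iv) holds for $m=d$ and small $r$. Appendix A.2 shows that the strict forms of (i)–(iii), which are open conditions, have probability at least $1-\alpha/2$ in the limit.

At a singular point, the set of samples accepted with a fixed tolerance $\varepsilon$ is closed in $(\mathbb R^D\setminus0)^k$. As $\varepsilon\downarrow0$, these sets decrease to the set accepted with tolerance zero. Both claims follow from the portmanteau theorem.

(2) Let $V_j'$ be the orthogonal complement of $V_1\cap V_2$ in $V_j$. Choose smooth closed convex hypersurfaces
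$$N_0\subset(V_1\cap V_2)\times[0,\infty),\qquad N_1\subset V_1'\times[0,\infty),\qquad N_2\subset V_2'\times(-\infty,0],$$
each containing a neighbourhood of the origin in the bounding hyperplane. Inside $(V_1'+V_2')\times\mathbb R$ we have $N_1\cap N_2=\{0\}$. Take $M_j=N_0\times N_j$. ∎

### 5.3. Many sheets

**Proposition 6.** *With $k\ge C_\alpha d^2$, the Agreement Test has risk at most $\alpha$ at every equal mixture of two or more distinct centred unit $d$-disks. No test achieves a fixed risk below one at all such mixtures with $k=o(d^2)$.*

*Proof.* The radii have the same law as on one $d$-disk. By Chebyshev's inequality, (i) forces $m=d$ with high probability. While the span of the sample has dimension at most $d$, each new point leaves it with probability at least $1/2$. Hence (iv) fails with high probability.

For the lower bound, take $N$ independent uniformly random hyperplanes in $\mathbb R^{d+1}$. Outside an event of probability at most $k^2/N$, no sheet is sampled twice, and the directions are then independent and uniform on the sphere. Only the radii differ from those of a $(d+1)$-disk. By (11) below, their $\chi^2$-divergence is $(1-d^{-2})^{-k}-1=o(1)$. Choose $N\gg k^2$. ∎

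## 6. Conclusion

A crossing of two sheets can always be recognised from $O(d)$ neighbours, and Theorem 3 says how many fewer suffice. These results concern noiseless data and a test centred on the singular set. They count neighbours, and collecting that many within a small ball may still take a total sample exponential in $d$.

Two questions are left open. One is the lower bound when almost all principal angles are small but nonzero. The other is the effect of moving the base point off the singular set.

# Appendix

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Constants $C$ may change from line to line and never depend on $k,d,D$ or the angles.

We generate a sample from a crossing as follows. Choose independent uniform labels $z_i=\pm1$ and put $S=\operatorname{diag}(z)$. Let $Y_i$ be a standard Gaussian vector in the sheet selected by $z_i$. Set $u_i=Y_i/|Y_i|$ and $X_i=r_iu_i$, where $\log(1/r_i)$ is exponential with rate $d$. The radii $r_i$, the lengths $|Y_i|$ and the pairs $(z_i,u_i)$ are all independent. A flat disk is the case $V_1=V_2$, with $s=0$. For every fixed vector $v$,
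$$\mathbb E\langle u_i,v\rangle^2\le|v|^2/d,\qquad\mathbb E\langle u_i,v\rangle^4\le3|v|^4/d^2.\tag{1}$$

## A. Analysis of the two tests

### A.1. Moments

**Lemma 7.** *Let $s\ge0$ and $k\ge3$. Put $\epsilon_2=1/k+\sqrt{s/k}/d$ and $\epsilon_3=\epsilon_2+\sqrt{d/k^3}$. The statistics $dA_1$, $dA_2$, $d^2A_3$ have means*
$$1,\qquad1-\frac s{2d},\qquad1-\frac{3s}{4d},$$
*and standard deviations at most $k^{-1/2}$, $C\epsilon_2$, $C\epsilon_3$.*

*Proof.* The claim about $A_1$ is immediate. Let $\Pi$ be the average of the orthogonal projections onto $V_1$ and $V_2$, so that $\mathbb Eu_1u_1^\top=\Pi/d$. Write $u_1$ in the principal basis of its sheet, and put $w=\sum_\ell\sin^2\theta_\ell\,u_{1\ell}^2$. Its projection onto the other sheet has squared length $1-w$. Hence
$$\langle u_1,\Pi u_1\rangle=1-w/2,\qquad|\Pi u_1|^2=1-3w/4.$$
These are the conditional expectations, given $u_1$, of the kernels of the U-statistics $dA_2$ and $d^2A_3$. We have $\mathbb Ew=s/d$. Also $\operatorname{Var}w\le2s/d^2$, because the squared coordinates are negatively correlated and have variance at most $2/d^2$.

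Let $\zeta_j$ be the variance of the conditional expectation of a kernel given $j$ of its arguments. Hoeffding's formula bounds the variance of the U-statistic by $C\sum_jk^{-j}\zeta_j$. In both cases $\zeta_1\le2s/d^2$. For $dA_2$, (1) gives $\zeta_2\le3$. For $d^2A_3$, the conditional expectation given two points is $d\langle u_1,u_2\rangle\langle u_1,\Pi u_2\rangle$. Then (1) and Cauchy–Schwarz give $\zeta_2\le3$ and $\zeta_3\le3d$. ∎

### A.2. The upper bounds in Theorem 3

Consider first an $m$-disk. Condition (iv) holds. By Lemma 7 and Chebyshev's inequality, (i)–(iii) hold strictly with probability at least $1-\alpha/2$ when $L$ is large.

Now consider a crossing, and put $x=s/d$. Constants here depend only on $\alpha$, and $K$ is large. Note that $k\ge K$, since $k_*\ge1$. With probability at least $1-\alpha/4$, the three statistics of Lemma 7 are within $Ck^{-1/2}$, $C\epsilon_2$, $C\epsilon_3$ of their means. On this event, suppose that $m$ passes (i)–(iii), and put $y=d/m$. Condition (i) gives $y\in[1/2,2]$, and then
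$$|y-1|\le Ck^{-1/2},\qquad|y-(1-x/2)|\le C\epsilon_2,\qquad|y^2-(1-3x/4)|\le C\epsilon_3.\tag{2}$$

*Case $s\ge\min(d^{3/4},d/2)$.* Here $k\ge K/(4x^2)$. The first two inequalities of (2) give $x\le Ck^{-1/2}\le Cx/\sqrt K$, a contradiction.

*Case $1/4\le s<\min(d^{3/4},d/2)$.* Here $k\ge Kd/(3s^{2/3})$, so $\epsilon_3\le Cx/\sqrt K$. The last two inequalities of (2) give
$$\frac x8\le\frac{x(1-x)}4=\Big(1-\frac{3x}4\Big)-\Big(1-\frac x2\Big)^2\le C\epsilon_3,$$
again a contradiction.

*Case $s<1/4$.* Here $k\ge Kd$. The second inequality gives $|y-1|\le1/(4d)$, so $m=d$. One sheet receives at least $d$ points, and with probability $1-2^{1-k}$ the other also receives a point. The rank then exceeds $d$ almost surely, so (iv) fails.

In each case the crossing is missed with probability at most $\alpha/2$.

With known dimension, $y=1$. If $s\ge1/4$ and $k\ge K\min(d,d/s)$, the second inequality gives the contradiction $x\le C\epsilon_2\le Cx/\sqrt K$. The case $s<1/4$ is unchanged. ∎

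### A.3. The upper bound in Theorem 4

**Lemma 8.** *Suppose $0\le s\le d/2$ and $k^2/d\to0$. Put $v_{ij}=1$ if $z_i=z_j$, and $v_{ij}=1-s/d$ otherwise. There are independent standard Gaussians $g_{ij}$, $i<j$, independent of the labels, such that*
$$\sum_{i<j}\big(d\langle u_i,u_j\rangle^2-v_{ij}g_{ij}^2\big)^2=o_P(k).$$

*Proof.* Condition on the labels and put $a_{ij}=\langle Y_i,Y_j\rangle/\sqrt d$. Given $Y_1,\dots,Y_{j-1}$, the vector $(a_{ij})_{i<j}$ is centred Gaussian. Its covariance $\Gamma_j$ is $1/d$ times the Gram matrix of the projections of the earlier vectors onto the sheet of $Y_j$. These projections are independent Gaussians in subspaces of dimension at least $d-s>k$, so $\Gamma_j$ is almost surely invertible. Its mean is $B_j=\operatorname{diag}(v_{ij})_{i<j}\succeq I/2$, and each entry has variance at most $2/d$.

Define $(g_{ij})_{i<j}=\Gamma_j^{-1/2}(a_{ij})_{i<j}$. Each such vector is standard Gaussian given the past, which proves independence. Put $b_{ij}=\sqrt{v_{ij}}\,g_{ij}$. The conditional variances of $a_{ij}-b_{ij}$, summed over $i<j$, equal
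$$\|\Gamma_j^{1/2}-B_j^{1/2}\|_F^2\le2\|\Gamma_j-B_j\|_F^2 .$$
The right side has mean at most $4k^2/d$.

For jointly Gaussian centred $a,b$ we have $\mathbb E(a^2-b^2)^2\le3\operatorname{Var}(a-b)\operatorname{Var}(a+b)$. When $|Y_i|^2\le2d$, the conditional variance of $a_{ij}+b_{ij}$ is at most $6$. This bound on $|Y_i|$ holds for all $i$ with probability at least $1-2k/d$. Hence $\sum_{i<j}(a_{ij}^2-b_{ij}^2)^2=O_P(k^3/d)$.

Finally, $a_{ij}^2=d\langle u_i,u_j\rangle^2\cdot|Y_i|^2|Y_j|^2/d^2$. Independence of lengths and directions, with (1), gives $\mathbb E(a_{ij}^2-d\langle u_i,u_j\rangle^2)^2\le C/d$. ∎

Let $N$ be the symmetric matrix with zero diagonal and entries $g_{ij}^2-1$. These are independent and centred, with variance $2$ and all moments finite. We use two standard facts about such matrices as $k\to\infty$.

- We have $\lambda_{\max}(N)/\sqrt{2k}\to2$ and $\|N\|/\sqrt{2k}\to2$ in probability [3].
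- For deterministic unit vectors $e$ and fixed $\vartheta>1$, we have $\lambda_{\max}(N/\sqrt{2k}+\vartheta ee^\top)\to\vartheta+1/\vartheta$ in probability [18].

The hypotheses of Theorem 4 imply $k\to\infty$ and $k^2/d\to0$. Put $\bar v=1-s/(2d)$ and $\rho=s/(2d\bar v)$, so that $v_{ij}/\bar v=1+\rho z_iz_j$. Lemma 7 gives $dA_2=\bar v+o_P(k^{-1/2})$. Together with Lemma 8, this yields in operator norm
$$H=\rho(zz^\top-I)+N+\rho SNS+o_P(\sqrt k)=\rho zz^\top+N+o_P(\sqrt k).$$
Since $\rho k/\sqrt{2k}\to\vartheta=\sqrt{\lambda/8}>1$, the crossing is detected with probability tending to one whenever $\epsilon<\vartheta+1/\vartheta-2$.

Now take any sequence of $m$-disks, and split it into two subsequences. Where $m\ge d/4$, the same argument with $(m,0)$ in place of $(d,s)$ gives $\lambda_{\max}(H)/\sqrt{2k}\to2$. Where $m<d/4$, Lemma 7 gives $mA_2\to1$, so $A_2>2/d$ with probability tending to one. In both cases the test answers *smooth*. ∎

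## B. Power of the kernel MMD

We prove Theorem 1. Let $\phi$ be a feature map of the kernel $\kappa_2=\sum_{j\ge2}a_j\langle x,y\rangle^j$, and put
$$e=\frac1k\sum_i\phi(X_i)-\mathbb E_\mu\phi,\qquad b=\mathbb E_\mu\phi-\mathbb E_{\mathfrak u_V}\phi.$$
With $\bar X$ the sample mean, $\Delta^2(\hat\mu_k,\mathfrak u_V)=a_1|\bar X|^2+|e+b|^2$.

**Linear term.** We have
$$k|\bar X|^2-\frac kd|\bar Y|^2=\frac1k\sum_i\Big(r_i^2-\frac{|Y_i|^2}d\Big)+\frac2k\sum_{i<l}\Big(r_ir_l-\frac{|Y_i||Y_l|}d\Big)\langle u_i,u_l\rangle.$$
The first term is $O_P(d^{-1}+(kd)^{-1/2})$. The summands of the second are centred and uncorrelated, with variance $O(d^{-2})$, so it is $O_P(d^{-1})$.

Given the labels, $\sqrt k\,\bar Y$ is Gaussian with covariance at most $I$, equal to $I$ on $V_1\cap V_2$. Thus $k|\bar Y|^2=\chi^2_{d-c}+O_P(c)$. Since $c=o(\sqrt d)$,
$$N_d:=\sqrt{d/2}\,\big(k|\bar X|^2-1\big)\Rightarrow N(0,1).$$

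**Higher terms.** By (1), an independent pair satisfies $\mathbb E\kappa_2(X,X')^2\le C/d^2$. Also $\mathbb E(1-r_i^{2j})\le2j/d$. Expand $k|e|^2$. Its diagonal part is $\sum_{j\ge2}a_j+O(1/d)$ in $L^1$. Its off-diagonal part is centred, with variance $O(d^{-2})$. The covariance of $\phi(X)$ has Hilbert–Schmidt norm at most $C/d$, so $\mathbb E\langle e,b\rangle^2\le C|b|^2/(kd)$.

**Bias.** The number $|b|^2$ is the sum over $j\ge2$ of $a_j$ times the squared distance between the $j$-th moment tensors. Odd moments vanish, and by (1) the terms $j\ge4$ total $O(d^{-2})$. On $V$, the second moments are $\Pi/(d+2)$ and $I/(d+c+2)$. The operator $\Pi$ has $d-c$ eigenvalues equal to $1$, and a pair $\cos^2(\theta_\ell/2)$, $\sin^2(\theta_\ell/2)$ for each nonzero angle. As $\sin^2(\theta_\ell/2)\le1/2$, we get $|b|^2\asymp c/d^2$.

**Combining the bounds.** Put $B=k\sqrt d\,|b|^2\asymp kc/d^{3/2}$. Then
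$$\sqrt d\,\Big(k\Delta^2-\sum_{j\ge1}a_j\Big)=\sqrt2\,a_1N_d+B+O_P\big(\sqrt B\,d^{-1/4}\big)+o_P(1).$$
Under $\mathfrak u_V$, the same calculation in dimension $d+c\sim d$ gives this expansion with $B=0$. The critical value on this scale therefore converges to the $(1-\alpha)$-quantile of $N(0,2a_1^2)$. Both claims follow. ∎

## C. Proof of the lower bounds

### C.1. Wishart laws and the Bergman space

Let $W(n)$ be a $k\times k$ Wishart matrix with identity scale and $n$ degrees of freedom. It exists for all integers $n\ge0$ and all real $n>k-1$. For complex symmetric $T$ with $\operatorname{Re}T\prec I$,
$$\mathbb Ee^{\operatorname{tr}(TW(n))/2}=\det(I-T)^{-n/2}.$$
Powers of determinants are continued analytically from the origin.

Let $\mathcal D$ be the set of complex symmetric $k\times k$ matrices with $\|Z\|<1$. For $n>2k$, let $\nu_n$ be the probability measure on $\mathcal D$ with density proportional to $\det(I-Z\bar Z)^{n/2-k-1}$. We use two classical facts.

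- The holomorphic functions in $L^2(\nu_n)$ form a Hilbert space $\mathcal A_n$ with reproducing kernel $\mathcal K(Z,Z')=\det(I-Z\overline{Z'})^{-n/2}$ [9, Chapter XIII].
- Suppose a probability measure on an open convex set has density $e^{-\varphi}$, with $\nabla^2\varphi\succeq\rho I$. Then $\operatorname{Var}g\le\rho^{-1}\mathbb E|\nabla g|^2$. Moreover $\Pr(g-\mathbb Eg>t)\le e^{-\rho t^2/2}$ for $1$-Lipschitz $g$ [4, 12].

For $Z\in\mathcal D$, put $T(Z)=Z(I+Z)^{-1}$. Then
$$I-T(Z)-\overline{T(Z')}=(I+Z)^{-1}(I-Z\overline{Z'})(I+\overline{Z'})^{-1}.\tag{3}$$
Taking $Z'=Z$ shows that $\operatorname{Re}T(Z)\prec I/2$. Define
$$e_Z(G)=\det(I+Z)^{-n/2}\,e^{\operatorname{tr}(T(Z)G)/2}.$$
Let $\sigma$ be a signed measure on positive semidefinite matrices with $\int e^{\operatorname{tr}G/4}\,d|\sigma|<\infty$. Its *transform* is the holomorphic function $F_\sigma(Z)=\int e_Z\,d\sigma$.

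**Lemma 9.** *Let $Q$ be the law of $W(n)$. If $F_\sigma\in\mathcal A_n$, then $\sigma\ll Q$ and $\|d\sigma/dQ\|_{L^2(Q)}=\|F_\sigma\|_{L^2(\nu_n)}$.*

*Proof.* By (3), $\int e_Z\overline{e_{Z'}}\,dQ=\mathcal K(Z,Z')$. Hence $\mathcal K(\cdot,Z)\mapsto\overline{e_Z}$ extends to a linear isometry $J:\mathcal A_n\to L^2(Q)$. The reproducing property gives $\int e_Z\,(JF_\sigma)\,dQ=F_\sigma(Z)$. So the measures $(JF_\sigma)Q$ and $\sigma$ have the same Laplace transform near the origin, and they coincide. ∎

Let $\Omega=\{Z\in\mathcal D:\|Z\|<1/10\}$, and let $\mathbb E_\Omega$ denote expectation under $\nu_n$ conditioned on $\Omega$. The gradient of a holomorphic function $F$ is the symmetric matrix with $dF=\operatorname{tr}(\nabla F\,dZ)$.

**Lemma 10.** *Let $n\ge4k+4$. For $F$ holomorphic on $\mathcal D$ and $t>0$,*
$$\mathbb E_\Omega|F|^2\le|F(0)|^2+\frac{4k}n\,\mathbb E_\Omega\|\nabla F\|^2,\qquad\nu_n(\|Z\|\ge t)\le9^{4k}e^{-nt^2/16}.$$
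*In particular $\mathbb E_\Omega\|Z\|^8\le C(k/n)^4$.*

*Proof.* We have $-\log\det(I-Z\bar Z)=\sum_{j\ge1}\operatorname{tr}(ZZ^*)^j/j$. Each term is a multiple of a power of a Schatten norm, so it is convex, and the first term is $\|Z\|_F^2$. The second fact above therefore applies on $\mathcal D$ and on $\Omega$, with $\rho=n/2$.

Invariance under $Z\mapsto e^{i\vartheta}Z$ gives $\mathbb E_\Omega F=F(0)$. Apply the variance bound to the real and imaginary parts of $F$, and use $\|\nabla F\|_F^2\le k\|\nabla F\|^2$.

For the tail, take a $1/4$-net of the unit sphere of $\mathbb C^k$ with at most $9^{2k}$ points. Then $\|Z\|\le2\max\operatorname{Re}(v^*Zw)$, the maximum being over pairs in the net. Each of these functionals is centred and $1$-Lipschitz, so a union bound applies. Integrating the tail gives the moment bound, and conditioning on $\Omega$ only decreases this moment. ∎

### C.2. Replacement

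Fix $\eta\in(0,1/4)$. In this subsection constants may depend on $\eta$, and the labels are fixed. Put
$$\mathcal M_w(A)=\tfrac{1+w}2A+\tfrac{1-w}2SAS.$$
This map multiplies the entries with $z_i\ne z_j$ by $w$. We use three kinds of positive semidefinite random matrix.

- $\mathsf C(x)=\mathcal M_{\sqrt{1-x}}(gg^\top)$, where $g\sim N(0,I_k)$ and $x\in[0,1]$.
- $\mathsf B(y)=g_+g_+^\top+g_-g_-^\top$, where $g_\pm\sim N(0,I\pm\frac{\sqrt y}2S)$ are independent and $y\in[0,1]$.
- $\mathsf W(a,b)=(b/a)\,W(a^2/b)$.

In every sum below, the summands are independent given the labels. Note that $\mathsf C(0)\sim W(1)$ and $\mathsf B(0)\sim W(2)$. Writing the $Y_i$ in the principal bases of their sheets shows that their Gram matrix is
$$G\sim W(d_0)+\sum_{\theta_\ell\ne0}\mathsf C(\sin^2\theta_\ell).\tag{4}$$

Call $\omega=(a,b,v,x,y)$ *admissible* if $\eta d/2\le a\le d$, both $b/a$ and $v$ lie in $[0.9,1]$, and $x,y\in[0,1]$. Put
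$$\mathsf G(\omega)=\mathsf W(a,b)+v\big(\mathsf C(x)+\mathsf B(y)\big),\qquad\Lambda_\omega(T)=\log\mathbb Ee^{\operatorname{tr}(T\mathsf G(\omega))/2}.$$
For small $T$, the contribution of $v(\mathsf C(x)+\mathsf B(y))$ to $\Lambda_\omega$ is
$$-\frac12\log\det\big(I-v\mathcal M_w(T)\big)-\frac12\sum_\pm\log\det\Big(I-v\big(I\pm\tfrac{\tilde w}2S\big)T\Big),\tag{5}$$
where $w^2=1-x$ and $\tilde w^2=y$. Expanding at $T=0$ gives
$$\Lambda_\omega(T)=\frac{a+3v}2\operatorname{tr}T+\frac{b+v^2(3-x/2)}4\operatorname{tr}T^2+\frac{v^2(x+y)}8\operatorname{tr}(STST)+O(\|T\|^3).\tag{6}$$

**Lemma 11.** *Let $\omega,\omega'$ be admissible, with $\beta=\|\omega-\omega'\|_\infty\le1$. Suppose that $\Lambda_\omega-\Lambda_{\omega'}=O(\|T\|^j)$ at the origin, where $j\in\{2,3\}$. If $k\le d/C$, then*
$$\operatorname{TV}\big(\mathsf G(\omega),\mathsf G(\omega')\big)\le C\beta\,(k/d)^{j/2}+e^{-d/C}.$$

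*Proof.* **Step 1: a global bound.** By symmetry, assume $n:=a^2/b\le n':=a'^2/b'$. Put $\zeta=b/a$ and $\epsilon=b'/(a'\zeta)-1$. Admissibility gives
$$n\asymp d,\qquad0\le n'-n\le4\beta,\qquad|\epsilon|\le C\beta/d.$$
Let $\Phi(Z;h,x,y)=\mathbb E\exp\big(\frac h2\operatorname{tr}[T(Z)(\mathsf C(x)+\mathsf B(y))]\big)$. We have $I-(1+\epsilon)T(Z)=(I-\epsilon Z)(I+Z)^{-1}$. Hence the laws of $\mathsf G(\omega)/\zeta$ and $\mathsf G(\omega')/\zeta$ have transforms
$$F_1=\Phi(Z;v/\zeta,x,y),\qquad F_2=\det(I+Z)^{(n'-n)/2}\det(I-\epsilon Z)^{-n'/2}\,\Phi(Z;v'/\zeta,x',y').$$
The trace of $\mathsf C(x)+\mathsf B(y)$ is a sum of $3k$ squares of independent centred Gaussians of variance at most $3/2$. Since $\operatorname{Re}T\preceq I/2$ and $h\le10/9$, we get $|\Phi|\le6^{3k/2}$. The two determinant factors have modulus at most $e^{Ck}$. Thus $|F_1|,|F_2|\le e^{Ck}$ on $\mathcal D$. By Lemma 10 and $k\le d/C$,
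$$\int_{\mathcal D\setminus\Omega}|F_1-F_2|^2\,d\nu_n\le e^{Ck-n/1600}\le e^{-2d/C}.\tag{7}$$

**Step 2: local bounds.** On $\Omega$ we have $\|T(Z)\|\le1/9$, and $\log\Phi$ is given by (5) with $h$ in place of $v$. Allow $h,w,\tilde w$ to be complex numbers of modulus at most $2$. The matrices subtracted from $I$ in (5) then have norm at most $2/3$. Also $dT=(I+Z)^{-1}dZ\,(I+Z)^{-1}$. So the gradient of (5) in $Z$ is a bounded sum of products of bounded matrices, and its operator norm is at most $C$.

This gradient is holomorphic in $(h,w,\tilde w)$ and even in $\tilde w$. It is also even in $w$, because $\mathcal M_{-w}(T)=S\mathcal M_w(T)S$. It is therefore a bounded holomorphic function of $(h,w^2,\tilde w^2)$. By Cauchy's estimate it is $C$-Lipschitz in $(h,x,y)\in[0,10/9]\times[0,1]^2$.

The logarithm of the two determinant factors of $F_2$ has gradient
$$\tfrac{n'-n}2(I+Z)^{-1}+\tfrac{n'\epsilon}2(I-\epsilon Z)^{-1},$$
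of norm at most $C\beta$. Writing $F_i=e^{f_i}$, we conclude that $\|\nabla f_i\|\le C$ and $\|\nabla(f_1-f_2)\|\le C\beta$ on $\Omega$. By hypothesis, $f_1-f_2$ vanishes to order $j$ at the origin. The Schwarz lemma, applied on complex lines through the origin, gives
$$\|\nabla(f_1-f_2)(Z)\|\le C\beta\|Z\|^{j-1}\qquad(Z\in\Omega).$$

**Step 3: integration.** Lemma 10 applied to $F_2^2$ gives $\mathbb E_\Omega|F_2|^4\le1+(Ck/n)\,\mathbb E_\Omega|F_2|^4$. Hence $\mathbb E_\Omega|F_2|^4\le2$. Next,
$$\nabla(F_1-F_2)=(F_1-F_2)\nabla f_1+F_2\nabla(f_1-f_2).$$
Applying Lemma 10 to $F_1-F_2$, which vanishes at the origin, we obtain
$$\mathbb E_\Omega|F_1-F_2|^2\le\frac{Ck}n\,\mathbb E_\Omega|F_1-F_2|^2+\frac{Ck\beta^2}n\,\mathbb E_\Omega\big[|F_2|^2\|Z\|^{2j-2}\big].$$
Absorb the first term into the left side. By Cauchy–Schwarz and Lemma 10, the second term is at most $C\beta^2(k/n)^j$. Together with (7), this bounds $\|F_1-F_2\|_{L^2(\nu_n)}$. By Lemma 9, that norm bounds the total variation distance. ∎

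### C.3. Removing the labels

**Lemma 12.** *For each $\epsilon\in(0,1)$ there is $C$ with the following property. Let $q=2p$ and $0<t\le1/10$. Let $P_t$ be the law of $\sum_{j=1}^p\mathsf B(4t)$, averaged over uniform labels. If $k\le q/C$ and $kt^2\le2-\epsilon$, then*
$$\chi^2\big(P_t\,\|\,W(q)\big)\le Ckt^2.$$

*Proof.* Let $R=\operatorname{diag}(I_p,-I_p)$ and let $U$ be Haar distributed on $SO(q)$. Put $R'=URU^\top$ and $O=RR'$. We use concentration on $SO(q)$ [16, Chapter 5]: if $g$ is $\Lambda$-Lipschitz for the Frobenius norm, then $\mathbb Ee^{g-\mathbb Eg}\le e^{C\Lambda^2/q}$.

The function $U\mapsto\operatorname{tr}O^\ell$ is $2\ell\sqrt q$-Lipschitz. Also $O$ and $-O$ have the same law, because $-R$ is conjugate to $R$ under $SO(q)$.

**Step 1: the second moment.** Given $U$, draw $k$ independent points from the equal mixture of $N(0,I+\sqrt tR')$ and $N(0,I-\sqrt tR')$. Their Gram matrix has law $P_t$. The likelihood ratios of $N(0,I+A)$ and $N(0,I+B)$ have inner product $\det(I-AB)^{-1/2}$ in $L^2(N(0,I))$. By data processing,
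$$1+\chi^2\le\mathbb E\Big(\tfrac12\det(I-tO)^{-1/2}+\tfrac12\det(I+tO)^{-1/2}\Big)^k=\mathbb E\exp(kh_0+\Sigma h_1).\tag{8}$$
Here $\Sigma$ is a sum of $k$ independent signs, independent of $U$. The functions $h_0$ and $h_1$ are the sums of the even and odd terms of $\sum_{\ell\ge1}t^\ell\operatorname{tr}(O^\ell)/(2\ell)$.

**Step 2: the means.** By symmetry $\mathbb Eh_1=0$. The quantity $\mathbb E\det(I-tO)^{-1/2}$ is the squared $L^2$ norm of the likelihood ratio of the Haar mixture of $N(0,I+\sqrt tR')$. This mixture is rotation invariant, so the norm can be computed from the law of the squared length of one point.

Apply Lemma 9 to that law, with $1\times1$ matrices and $n=q$. Its transform is $(1-tZ^2)^{-p/2}$. The kernel $(1-Z\overline{Z'})^{-p}$ shows that the monomials $Z^\ell$ are orthogonal, with squared norms $\ell!/(p)_\ell$, where $(p)_\ell$ is the rising factorial. Since $(p)_{2j}\ge4^j(p/2)_j^2$,
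$$\mathbb Ee^{h_0+h_1}=\sum_{j\ge0}\frac{(p/2)_j^2}{j!^2}\,\frac{(2j)!}{(p)_{2j}}\,t^{2j}\le\sum_{j\ge0}\binom{2j}j\frac{t^{2j}}{4^j}=(1-t^2)^{-1/2}.$$
Jensen's inequality gives $\mathbb Eh_0\le t^2$.

**Step 3: the leading term.** Fix $\rho>1$ with $\rho^2(2-\epsilon)<2$, and put $\xi=\operatorname{tr}O$. We claim that, for $q\ge C$,
$$\psi(\tau):=\mathbb Ee^{\tau\xi}\le e^{\rho\tau^2}\qquad(|\tau|\le q/C).\tag{9}$$
Let $\partial_{ij}$ differentiate along $U\mapsto e^{\vartheta E_{ij}}U$, where $E_{ij}=e_ie_j^\top-e_je_i^\top$. Every traceless symmetric matrix $A$ satisfies $\sum_{i<j}[E_{ij},[E_{ij},A]]=-2qA$. Consequently
$$\sum_{i<j}\partial_{ij}^2\xi=-2q\xi,\qquad\sum_{i<j}(\partial_{ij}\xi)^2=2\|[R,R']\|_F^2=4q-4\operatorname{tr}O^2.$$
Integration by parts on $SO(q)$ gives, for smooth $g$,
$$\mathbb E[\xi g(\xi)]=2\,\mathbb E\big[(1-q^{-1}\operatorname{tr}O^2)\,g'(\xi)\big].\tag{10}$$
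Schur orthogonality on traceless symmetric matrices gives $\mathbb E\xi^2=2q^2/((q-1)(q+2))\le2$. Taking $g(\xi)=\xi$ in (10) then shows that $\mathbb E\operatorname{tr}O^2\ge0$.

Put $\delta=(\rho-1)/2$. By concentration, $\Pr(\operatorname{tr}O^2<-\delta q)\le e^{-q^2/C_1}$ for some $C_1=C_1(\epsilon)$. We also have $|\xi|\le q$, $|\operatorname{tr}O^2|\le q$ and $\psi\ge1$. So for large $q$ and $0\le\tau\le q/(2C_1)$, (10) yields
$$\psi'(\tau)\le2\tau\Big((1+\delta)\psi(\tau)+2e^{\tau q-q^2/C_1}\Big)\le2\rho\tau\,\psi(\tau).$$
Integration and symmetry prove (9).

**Step 4: combining the bounds.** Condition on $\Sigma$ and write $kh_0+\Sigma h_1=\Sigma t\xi/2+g$. The remainder $g$ has mean at most $kt^2$ and is $4kt^2\sqrt q$-Lipschitz. Apply Hölder's inequality with exponents $\rho$ and $\rho/(\rho-1)$. Use (9) for the first factor, noting that $\rho|\Sigma|t/2\le k$, and use concentration for the second. This gives
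$$\mathbb E_U\exp(kh_0+\Sigma h_1)\le\exp\big(\rho^2t^2\Sigma^2/4+kt^2+Ck^2t^4\big).$$
A sum of $k$ signs satisfies $\mathbb Ee^{a\Sigma^2}\le(1-2ak)^{-1/2}$ for $0\le2ak<1$. Hence (8) is at most
$$(1-\rho^2kt^2/2)^{-1/2}\,e^{Ckt^2}\le1+Ckt^2.\qquad∎$$

### C.4. Proof of the main theorems

**Definitions.** Fix $\eta\in(0,1/4)$, on which constants may depend. Assume for now that
$$d_0\ge3\eta d,\qquad s\le\eta d/5,\qquad k\le d/C.$$
Choose an even integer $q=2p$ with $d_0-\eta d-6<q\le d_0-\eta d$ and $3\mid q+c$. Put
$$a_0=d_0-q,\qquad t=\frac s{2q},\qquad m=\Big\lfloor\frac{d^2}{d-s/2}\Big\rfloor.$$
Then $a_0,q\ge\eta d$ and $t\le1/10$. Also $d\le m\le d+s\le D$, so an $m$-disk is one of the smooth hypotheses.

Let $P$ be the law of $G$, averaged over the labels, and let $Q$ be the law of $(d/m)W(m)$. We pass from $P$ to $Q$ in four steps. Adding the same independent summand to two random matrices increases neither their total variation distance nor their $\chi^2$-divergence.

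**Step 1: from crossing terms to a mixture.** Fix the labels. By (4),
$$G\sim\mathsf W(a_0,a_0)+\sum_{\theta_\ell\ne0}\mathsf C(\sin^2\theta_\ell)+\sum_{j=1}^p\mathsf B(0).$$
Pick a term $\mathsf C(x)$ with $x>0$ and a term $\mathsf B(y)$ with $y<s/p$. Put $\tau=\min(x,\,s/p-y)$ and replace
$$\mathsf G(a_0,b,1,x,y)\quad\text{by}\quad\mathsf G(a_0,\ b-\tau/2,\ 1,\ x-\tau,\ y+\tau).$$
By (6), Lemma 11 applies with $j=3$ and $\beta=\tau$. All parameters remain admissible, since $s/2\le a_0/10$ and $s/p\le1$.

Each move exhausts a $\mathsf C$ term or fills a $\mathsf B$ term. The process therefore ends after at most $c+p\le d$ moves, whose sizes sum to $s$. After averaging over the labels, we have reached the law $P_1$ of
$$\mathsf W(a_0,a_0-s/2)+W(c)+\sum_{j=1}^p\mathsf B(4t).$$

**Step 2: removing the labels.** Only the last sum depends on the labels. Let $Q_1$ be the law of $\mathsf W(a_0,a_0-s/2)+W(c+q)$. If $kt^2\le2-\epsilon$ and $k\le q/C_\epsilon$, Lemma 12 gives $\chi^2(P_1\|Q_1)\le C_\epsilon kt^2$.

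**Step 3: merging the Wishart terms.** Suppose $a_0\le a\le d-3$ and $a-b=s/2$. With $v=(b+3)/(a+3)$,
$$\mathsf W(a,b)+W(3)\sim\mathsf G(a,b,1,0,0),$$
$$\mathsf W(a+3,b+3)\sim\mathsf G(a+3-3v,\ b+3-3v^2,\ v,0,0).$$
The second identity holds because $b+3-3v^2=v(a+3-3v)$, so all its summands are Wishart with scale $v$. By (6), Lemma 11 applies with $j=3$ and $\beta\le6(1-v)\le3s/(\eta d)$. After $(c+q)/3$ such moves, of total size at most $Cs$, the law $Q_1$ becomes that of $\mathsf W(d,d-s/2)$.

**Step 4: rounding the dimension.** For $v\in[0.9,1]$ we have $\mathsf W(d,dv)\sim\mathsf G(d-3v,\,dv-3v^2,\,v,0,0)$, and the linear term of (6) does not depend on $v$. Change $v$ from $1-s/(2d)$ to $d/m$, a change of at most $1/d$. Lemma 11 applies with $j=2$ and $\beta\le1$, and the resulting law is $Q$.

The exponentially small errors in these steps total at most $Cde^{-d/C}\le Ck/d$. Therefore
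$$\delta:=\operatorname{TV}(P,P_1)+\operatorname{TV}(Q_1,Q)\le C\big(s\,(k/d)^{3/2}+k/d\big).$$

**From Gram matrices to tests.** Rotate the crossing and the $m$-disk by a Haar element of $O(D)$. The risk of a test is at least the sum of its two average errors.

Tuples with the same Gram matrix differ by an orthogonal map. So the conditional law of the rotated sample, given its Gram matrix, is the same under both hypotheses. That Gram matrix has entries $r_ir_jG_{ij}/\sqrt{G_{ii}G_{jj}}$, which are unchanged when $G$ is rescaled. It therefore suffices to consider tests that observe a matrix from $P$ or $Q$, together with independent radii.

Let $\pi_d$ be the law of the radius in dimension $d$. Direct integration gives, for $d\le m<2d$,
$$1+\chi^2\big(\pi_d^{\otimes k}\,\|\,\pi_m^{\otimes k}\big)=\big(1-(m/d-1)^2\big)^{-k}.\tag{11}$$
Here $m/d-1\le s/d$. Under the conditions of Step 2 we thus have
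$$\chi:=\chi^2\big(P_1\otimes\pi_d^{\otimes k}\,\|\,Q_1\otimes\pi_m^{\otimes k}\big)\le C_\epsilon\,ks^2/d^2.$$
These two product laws are within $\sqrt\chi/2$ in total variation. By Cauchy–Schwarz, a test that rejects with probability at most $1/(4(1+\chi))$ under the second rejects with probability at most $1/2$ under the first. Hence every test satisfies
$$\text{risk}\ \ge\ \max\Big(1-\frac{\sqrt\chi}2,\ \frac1{4(1+\chi)}\Big)-\delta.\tag{12}$$

**Theorem 3, part 2.** Take $\eta=\min(\gamma,1/2)/3$. If $d_0<3\eta d$, then $d_0<d/2$ and all nonzero angles are at least $\gamma$, so $s\ge(d/2)\sin^2\gamma$. In this case, and also when $s>\eta d/5$, the number $k_*$ is bounded in terms of $\gamma$. For large $K'$ there is then nothing to prove.

Otherwise the assumptions above hold. The inequality $k\le k_*/K'$ makes each of $k/d$, $s(k/d)^{3/2}$ and $ks^2/d^2$ at most $1/K'$. For large $K'$, (12) gives risk at least $1-\alpha$.

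**Theorem 3, part 3.** The same two cases are trivial. Otherwise, for each nonzero angle in turn, replace
$$\mathsf G(d_0-2,\,d_0-2,\,1,\,\sin^2\theta_\ell,\,0)\quad\text{by}\quad\mathsf G(d_0-2,\,d_0-2,\,1,\,0,\,0)$$
in (4). Lemma 11 with $j=2$ gives $\operatorname{TV}(P,W(d))\le C(s+1)k/d$. The radii have the same law for the crossing and for a $d$-disk. So the risk is at least $1-C(s+1)k/d$, as required.

**Theorem 4, part 2.** Let $\lambda<8$, and choose $\eta$ with $\lambda<8(1-2\eta)^2$. Since $s\le c=o(d)$ and $k=o(\sqrt d)$, the assumptions above eventually hold, and $q\ge(1-2\eta)d$. Thus
$$\limsup kt^2\le\frac\lambda{4(1-2\eta)^2}<2,$$
so $\chi$ stays bounded. Also $\delta=O(d^{3/2}/s^2+k/d)\to0$. By (12), the risk stays bounded away from zero. ∎
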